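# A Short Proof of El-Alem's Global Convergence Theorem for Trust-Region-Based Algorithms Without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

El-Alem proved a global convergence theorem for the Dennis–El-Alem–Maciel class of trust-region algorithms for equality constrained optimization. It states that every infinite run has a subsequence satisfying one of four types of stationary conditions in the limit. The problem functions, their first two derivatives, and the multiplier and Hessian estimates are assumed bounded, and the null-space bases are assumed bounded and uniformly of full rank. The constraint gradients may be linearly dependent. We give a short, self-contained proof under the same assumptions. It rests on one lemma about a single iteration: away from stationarity, the iteration preserves every sufficiently large upper bound on the penalty parameter and reduces the merit function by an amount determined by that bound. The proof also identifies the subsequence. A stationarity measure tends to zero along the whole sequence if the penalty parameter is bounded, and otherwise along the iterations that increase it.

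**Key Words:** equality constraints, trust region, augmented Lagrangian, penalty parameter, global convergence, Mayer-Bliss points.

**AMS subject classification:** 65K05, 90C30.

## 1 Introduction

We consider the problem

$$\text{(EQ)}\qquad \text{minimize } f(x)\quad\text{subject to } C(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$, $C:\mathbb R^n\to\mathbb R^m$, and $m<n$.

For unconstrained problems, Powell (1975)[11] based a convergence theory on bounded model Hessians and steps that attain a fraction of the Cauchy decrease. Dennis, El-Alem, and Maciel (1997)[4] developed such a theory for (EQ), assuming linearly independent constraint gradients. Their algorithms use composite steps, an augmented Lagrangian merit function, and the penalty update of El-Alem (1991)[5]. El-Alem (1997)[6] then removed the independence assumption. His main result, Theorem 5.1 of [6], is the subject of this paper.

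Other methods have also been analyzed without global regularity assumptions. See Burke (1992)[2], Yuan (1995)[12], Gomes, Maciel, and Martínez (1999)[8], Byrd, Gilbert, and Nocedal (2000)[3], Kiessling, Leyffer, and Vanaret (2024)[9], and O'Neill and Tang (2026)[10]. Those methods accept steps or update penalties differently. For the present class, the only earlier proof we know is that of [6]. It passes through sixteen lemmas and three intermediate theorems, and refers to other papers for several of their proofs.

The proof below uses three lemmas and no external convergence result. The saving comes from prescribing a bound $t^{-6}$ for the penalty parameter and comparing $\|C(x_k)\|$ with the threshold $t^4$. In [4, 6], $\|C(x_k)\|$ is compared with the trust-region radius, so the relevant case can change as steps are rejected. Here the case stays fixed throughout an iteration, and one induction controls the radius and the penalty parameter together. No preliminary theory of convergence toward feasibility is needed, and the same lemma handles bounded and unbounded penalty parameters.

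Several ingredients are not new. Using the normal decrease far from feasibility and the tangential decrease near it comes from [4, 5, 6]. So do the estimates of Lemma 6.1, except that an error term $\rho\|s\|^3$ is improved to $\rho\|s\|^4$. The observation that a radius which is reset at each iteration cannot jump over a range of acceptable values appears in [4, 6], and for filter methods in Fletcher, Leyffer, and Toint (2002)[7].

Norms are Euclidean, and $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. A subscript $k$ on a function means evaluation at the $k$th iterate. We write $c_k=\|C_k\|$ and $A_k=\nabla C(x_k)\in\mathbb R^{n\times m}$. The smallest singular value of $A_k$ is $\sigma_k$, and the columns of $W_k$ are a basis of the null space of $A_k^T$. Within one iteration we drop the subscript.

Sections 2 and 3 recall the algorithms and the assumptions. Section 4 defines stationarity, and Section 5 states the results. The proofs are in Sections 6 and 7, and Section 8 concludes.

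## 2 General Trust-Region-Based Algorithms

We list the properties of Algorithm 2.3 of [6] that the proof uses. Iteration $k$ starts from $(x_k,\lambda_k)$ and makes *trials* until one is accepted. We omit the tolerance test of [6], since its only effect is to cut a run short.

### 2.1 Computing a Trial Step

Fix $K>0$, $\tau\in(0,1)$, and $r_1,r_2\in(0,1]$. With a symmetric Hessian estimate $H$, put

$$q(s)=\ell+\nabla_x\ell^Ts+\tfrac12s^THs .$$

For a trial with radius $\delta$, let $s^{mn}$ be the shortest minimizer of $\|C+A^Ts\|$ over $\|s\|\le\tau\delta$. The trial step satisfies

$$s=s^n+s^t,\qquad \|s\|\le\delta,\qquad A^Ts^t=0,\qquad \|s^n\|\le K\|s^{mn}\|. \tag{2.1}$$

Its quasi-normal and tangential components produce the decreases

$$V=c^2-\|C+A^Ts\|^2\ge0,\qquad T=q(s^n)-q(s)\ge0 .$$

Each is at least a fixed fraction of the corresponding Cauchy decrease. A Cauchy step minimizes its model along a ray within the trust region. Hence

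$$V\ge r_1\left[c^2-\|C+A^Td\|^2\right] \tag{2.2}$$

for every nonnegative multiple $d$ of $-AC$ with $\|d\|\le\tau\delta$, and

$$T\ge r_2\left[q(s^n)-q(s^n+d)\right] \tag{2.3}$$

for every nonnegative multiple $d$ of $-WW^T\nabla q(s^n)$ with $\|s^n\|+\|d\|\le\delta$.

### 2.2 Testing the Trial Steps

The merit function is $\Phi(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. Each trial chooses a multiplier estimate $\lambda_+$. Put

$$Q=q(0)-q(s)-(\lambda_+-\lambda)^T(C+A^Ts).$$

With $\rho$ as in Section 2.3, the actual and predicted reductions are

$$Ared=\Phi(x,\lambda;\rho)-\Phi(x+s,\lambda_+;\rho),\qquad Pred=Q+\rho V .$$

The trial is accepted if $Ared\ge\eta_1Pred$, where $\eta_1\in(0,1)$ is fixed. In that case $(x_{k+1},\lambda_{k+1})=(x+s,\lambda_+)$, and $\rho_k$, $Ared_k$, $Pred_k$ denote the values at this trial.

### 2.3 Updating the Penalty Parameter

Fix $\hat\rho>0$ and set $\rho_{-1}=1$. Each trial inherits a value $\rho_-$. The first trial of iteration $k$ inherits $\rho_{k-1}$, and a later trial inherits the value used by its predecessor. (The proofs also apply if every trial inherits $\rho_{k-1}$.)

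If $V=0$ and $Q\le0$, the algorithm stops, and we say that it *breaks down*. Otherwise it sets

$$\rho=\begin{cases}\rho_- & \text{if } Q+\tfrac12\rho_-V\ge0,\\[2pt] \hat\rho-2Q/V & \text{otherwise.}\end{cases} \tag{2.4}$$

Thus $\rho\ge\rho_-\ge1$, every increase exceeds $\hat\rho$, and

$$Pred\ge\tfrac12\rho V,\qquad Pred>0. \tag{2.5}$$

### 2.4 Updating the Trust-Region Radius

Fix $\alpha_1\in(0,1)$ and $0<\delta_{\min}\le\delta_{\max}$. The first radius of every iteration lies in $[\delta_{\min},\delta_{\max}]$. After a step $s$ is rejected, the next trial has radius $\alpha_1\|s\|$.

## 3 General Assumptions

The assumptions are those of [6]. All iterates and trial points lie in a convex set $\Omega$, and:

- **A1)** $f$ and $C$ are of class $C^2$ on $\Omega$.
- **A2)** $f$, $C$, and their first and second derivatives are bounded on $\Omega$.
- **A3)** The multiplier estimates are bounded.
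- **A4)** The matrices $H_k$ are bounded.
- **A5)** The singular values of the matrices $W_k$ are bounded above and bounded away from zero.

As in [6] (see the proof of Lemma 6.6 there), A3 covers the estimates chosen at all trials.

## 4 Stationary Points

**Definition 4.1** *A subsequence of the iterates satisfies, in the limit,*

1. *the first-order conditions if $C_k\to0$ and $W_k^T\nabla f_k\to0$;*
2. *the feasible Mayer-Bliss conditions if $C_k\to0$ and $\gamma_k\nabla f_k+A_k\mu_k\to0$ for some unit vectors $(\gamma_k,\mu_k)\in\mathbb R\times\mathbb R^m$;*
3. *the infeasible Mayer-Bliss conditions if $\liminf c_k>0$ and $A_kC_k\to0$;*
4. *the infeasible first-order conditions if, in addition to 3, $W_k^T\nabla f_k\to0$.*

These are the four types of stationary conditions in [6]. We detect them with the single measure

$$\omega_k=\min\left\{\frac{\|A_kC_k\|}{c_k},\ \ \max\{c_k,\sigma_k\},\ \ \max\{c_k,\|W_k^T\nabla f_k\|\}\right\},$$

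where the first entry is omitted if $c_k=0$.

**Lemma 4.2** *Assume A1–A2. If $\omega_k\to0$ along a subsequence, then a further subsequence satisfies condition 1, 2, or 3.*

**Proof:** Pass to a subsequence on which the same entry attains the minimum and $c_k$ converges. If it is the third entry, condition 1 holds. If it is the second, condition 2 holds with $\gamma_k=0$ and a unit vector $\mu_k$ such that $\|A_k\mu_k\|=\sigma_k$. If it is the first, condition 3 holds when $\lim c_k>0$, and condition 2 holds with $(\gamma_k,\mu_k)=(0,C_k/c_k)$ when $\lim c_k=0$. □

In the same way, $\omega_k=0$ implies that $x_k$ satisfies one of these conditions exactly.

## 5 Main Result

**Theorem 5.1 (El-Alem [6])** *Assume A1–A5. Every infinite sequence of iterates produced by the algorithm has a subsequence that satisfies one of the four conditions of Definition 4.1.*

We deduce this from a more precise statement.

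**Theorem 5.2** *Assume A1–A5.*

*(a) If $\omega_k>0$, then iteration $k$ accepts a step after finitely many trials.*

*(b) If there are infinitely many iterates and $\{\rho_k\}$ is bounded, then $\omega_k\to0$.*

*(c) If there are infinitely many iterates and $\{\rho_k\}$ is unbounded, then $\omega_k\to0$ along the infinite set of indices with $\rho_k>\rho_{k-1}$.*

By (a), a breakdown or an endless sequence of rejections can occur only at a stationary point.

## 6 Intermediate Results

Throughout this section we fix $\varepsilon>0$ and consider an iteration with $\omega_k\ge\varepsilon$. By the definition of $\omega_k$,

$$\|AC\|\ge\varepsilon c, \tag{6.1}$$

$$c<\varepsilon\quad\Longrightarrow\quad \sigma\ge\varepsilon\ \text{ and }\ \|W^T\nabla f\|\ge\varepsilon. \tag{6.2}$$

The constants in $O(\cdot)$, the positive constants $\kappa_1,\kappa_2$, and the meaning of "small $t$" depend only on $\varepsilon$, the fixed parameters of Section 2, and the bounds in A2–A5. In particular, they do not depend on $k$, the trial, $\rho$, or $t$.

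The first lemma collects the routine estimates.

**Lemma 6.1** *Assume A1–A5 and $\omega_k\ge\varepsilon$. Every trial of iteration $k$ satisfies*

$$\|s^n\|=O(c),\qquad Q=T+O(c), \tag{6.3}$$

*and, unless it breaks down,*

$$|Ared-Pred|=O\big(\|s\|^2+\rho c\|s\|^2+\rho\|s\|^4\big). \tag{6.4}$$

**Proof:** If $c\ge\varepsilon$, then $\|s^{mn}\|\le\delta_{\max}\le\delta_{\max}c/\varepsilon$. If $c<\varepsilon$, then $\sigma\ge\varepsilon$, so $z=-A(A^TA)^{-1}C$ satisfies $C+A^Tz=0$ and $\|z\|\le c/\varepsilon$. Either $\|z\|>\tau\delta$, or $z$ is one of the minimizers in the definition of $s^{mn}$. In both cases $\|s^{mn}\|\le\|z\|$. Now (2.1) gives $\|s^n\|=O(c)$.

Put $u=C+A^Ts$. Since $V\ge0$, we have $\|u\|\le c$. As $c$ is bounded,

$$Q-T=q(0)-q(s^n)-(\lambda_+-\lambda)^Tu=O\big(\|s^n\|+\|s^n\|^2+c\big)=O(c).$$

Finally, write $C(x+s)=u+e$. Expanding the definitions gives

$$Pred-Ared=\left[f(x+s)-f-\nabla f^Ts-\tfrac12s^THs\right]+\lambda_+^Te+\rho\left(2u^Te+\|e\|^2\right).$$

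By Taylor's theorem, the bracket and $\|e\|$ are $O(\|s\|^2)$. Together with $\|u\|\le c$, this proves (6.4). □

The second lemma contains the main argument.

**Lemma 6.2** *Assume A1–A5. For every $\varepsilon>0$ there is $t_0\in(0,1)$, independent of $k$, with the following property. If*

$$0<t\le t_0,\qquad \omega_k\ge\varepsilon,\qquad \rho_{k-1}\le t^{-6},$$

*then iteration $k$ accepts a step after finitely many trials, and*

$$\rho_k\le t^{-6},\qquad Pred_k\ge t^{10}.$$

**Proof:** Put $\Delta=t^5$ if $c>t^4$, and $\Delta=t^3$ if $c\le t^4$. Call a trial *good* if it starts with $\delta\ge\alpha_1\Delta$ and $\rho_-\le t^{-6}$. We claim that, for small $t$, a good trial does not break down and satisfies

$$\rho\le t^{-6},\qquad Pred\ge t^{10},\qquad \frac{|Ared-Pred|}{Pred}=O(t)\ \text{ if }\ \|s\|\le\Delta. \tag{6.5}$$

*Case 1: $c>t^4$.* Apply (2.2) with $d$ of length $h=\tau\alpha_1t^5\le\tau\delta$. By (6.1) and $h\le tc$,

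$$V\ge r_1\left(2h\|AC\|-\|A\|^2h^2\right)\ge r_1hc\left(2\varepsilon-\|A\|^2t\right)\ge\kappa_1t^5c .$$

In particular, there is no breakdown. By (6.3) and $T\ge0$, we have $-Q\le O(c)$. So if (2.4) increases the penalty parameter, the new value is $O(t^{-5})$, which is below $t^{-6}$ for small $t$. By (2.5),

$$Pred\ge\tfrac12\kappa_1\rho\,t^9 .$$

If $\|s\|\le t^5$, then (6.4) and $\rho\ge1$ give $|Ared-Pred|=O(\rho\,t^{10})$. Thus (6.5) holds.

*Case 2: $c\le t^4$.* By (6.3), $\|s^n\|=O(t^4)$. Since $W^TA=0$, the vector $p=W^T\nabla q(s^n)$ equals $W^T\nabla f+W^THs^n$. By (6.2), $\|p\|\ge\varepsilon/2$ for small $t$.

Take $d=-hWp/\|Wp\|$ with $h=\alpha_1t^3/2$. For small $t$ we have $\|s^n\|+h\le\alpha_1t^3\le\delta$, so (2.3) gives

$$T\ge r_2\left(\frac{h\|p\|^2}{\|Wp\|}-\tfrac12\|H\|h^2\right)\ge\frac{r_2\alpha_1\varepsilon}{4\|W\|}\,t^3-O(t^6).$$

Hence $Q=T+O(t^4)\ge\kappa_2t^3>0$. There is therefore no breakdown, $\rho=\rho_-\le t^{-6}$, and

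$$Pred\ge Q\ge\kappa_2t^3 .$$

If $\|s\|\le t^3$, then (6.4) gives

$$|Ared-Pred|=O\big(t^6+t^{-6}t^4t^6+t^{-6}t^{12}\big)=O(t^4).$$

Thus (6.5) holds again, and the claim is proved.

Choose $t_0$ so small that, for $t\le t_0$, the claim holds, the ratio in (6.5) is at most $1-\eta_1$, and $t^3\le\delta_{\min}$. Then the first trial is good. A good trial can be rejected only if $\|s\|>\Delta$. The next trial then has radius $\alpha_1\|s\|>\alpha_1\Delta$ and inherits a penalty parameter of at most $t^{-6}$, so it is good too.

Hence all trials are good. Each rejection multiplies the radius by at most $\alpha_1<1$, while the radius stays at least $\alpha_1\Delta$. Some trial is therefore accepted, and it satisfies (6.5). □

## 7 Stationary Conditions

**Proof of Theorem 5.2:** (a) Apply Lemma 6.2 with $\varepsilon=\omega_k$ and $t=\min\{t_0,\rho_{k-1}^{-1/6}\}$.

For (b) and (c), fix any $\varepsilon>0$ and take $t_0$ from Lemma 6.2.

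(b) Since every increase exceeds $\hat\rho$, the sequence $\{\rho_k\}$ is eventually equal to its maximum $\bar\rho$. From then on, the positive numbers $Ared_k$ are the successive decreases of the bounded sequence $\Phi(x_k,\lambda_k;\bar\rho)$. Hence $Ared_k\to0$. Lemma 6.2 with $t=\min\{t_0,\bar\rho^{-1/6}\}$ gives $Ared_k\ge\eta_1t^{10}$ whenever $\omega_k\ge\varepsilon$. Therefore $\omega_k<\varepsilon$ for all large $k$.

(c) Here $\rho_k\to\infty$, so $t=\rho_{k-1}^{-1/6}\le t_0$ for all large $k$. If $\omega_k\ge\varepsilon$ for such a $k$, Lemma 6.2 gives $\rho_k\le t^{-6}=\rho_{k-1}$. Therefore $\omega_k<\varepsilon$ for all large $k$ with $\rho_k>\rho_{k-1}$. □

**Proof of Theorem 5.1:** By Theorem 5.2(b) or (c), $\omega_k\to0$ along a subsequence. Apply Lemma 4.2. □

El-Alem's intermediate theorems also say when the feasible and the infeasible alternatives occur. This is not needed for Theorem 5.1, but it is easily recovered.

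**Corollary 7.1** *Assume A1–A5, and let the sequence of iterates be infinite. If $c_k\to0$, some subsequence satisfies condition 1 or 2 of Definition 4.1. Otherwise, some subsequence satisfies condition 3.*

**Proof:** The first statement follows from Theorem 5.1. For the second, it suffices to find a subsequence with $\omega_k\to0$ and $\liminf c_k>0$, and to apply Lemma 4.2. If $\{\rho_k\}$ is bounded, Theorem 5.2(b) provides one.

If $\rho_k\to\infty$, we use the standard device of dividing the merit function by the penalty parameter (see [6, Section 7] and [1]). Let $L=\inf_k\ell_k$. Since $Ared_k>0$ and $\rho_k\ge\rho_{k-1}$, the nonnegative sequence $(\ell_k-L)/\rho_{k-1}+c_k^2$ is nonincreasing. Its first summand tends to zero, so $c_k$ converges, and the limit is positive by hypothesis. Theorem 5.2(c) now provides the subsequence. □

## 8 Summary and Concluding Remarks

El-Alem's theorem follows from Lemma 6.2, which concerns one iteration. Holding $t$ fixed settles the case of bounded penalty parameters, and taking $t=\rho_{k-1}^{-1/6}$ settles the unbounded case. In the bounded case the conclusion applies to the whole sequence, whereas Theorem 8.6 of [6] provides a subsequence.

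Second derivatives enter only through the Taylor estimates in Lemma 6.1, so Lipschitz continuous first derivatives would serve equally well. The uniform lower bound in A5 is never used in the proofs. Its role is to make $\|W_k^T\nabla f_k\|$ comparable with the norm of the projected gradient.
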